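# The cost of the penalty parameter in augmented Lagrangian subproblems with scaled stopping criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Haeser, and Martínez proposed to stop the subproblems of the safeguarded augmented Lagrangian method Algencan with a criterion scaled by the multiplier estimates, and observed that this saves time. We determine how much it can save. We consider nonconvex problems on a box, with Lipschitz continuous derivatives, any number of variables, and no constraint qualification. For a subproblem with penalty parameter $\rho$ and tolerance $\varepsilon$, the optimal worst-case number of function and Jacobian evaluations of a deterministic solver is $\Theta(\varepsilon^{-2}+\log\log\rho)$ with the scaled criterion and $\Theta(\rho^2\varepsilon^{-2})$ with the traditional one. The upper bounds are attained by a solver that knows a bound on the problem constants and solves convex quadratic programs exactly. With this solver, scaled Algencan finds an approximate scaled KKT point or an approximate infeasible stationary point in $O(\varepsilon^{-2}\log^2\varepsilon^{-1})$ evaluations. With the same final tests, the default subproblem tolerances, and a penalty increase factor of at most 10, traditional Algencan needs $\Omega(\varepsilon^{-4})$ evaluations in the worst case, whatever its deterministic subproblem solver.

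**Key words:** Nonlinear optimization, augmented Lagrangian methods, subproblems, scaled stopping criteria, evaluation complexity, lower bounds.

## 1 Introduction

This paper concerns the problem

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0,\ x\in\Omega, \tag{1}$$

where $\Omega=[\ell,u]$ is a bounded box and $f\colon\mathbb R^n\to\mathbb R$, $h\colon\mathbb R^n\to\mathbb R^m$, and $g\colon\mathbb R^n\to\mathbb R^p$ have Lipschitz continuous derivatives on $\Omega$. Given a penalty parameter $\rho$ and safeguarded multipliers $\bar\lambda\in\mathbb R^m$ and $\bar\mu\in\mathbb R^p_+$, an iteration of Algencan [1, 6] approximately minimizes

$$L_\rho(x)=f(x)+\frac\rho2\Big[\|h(x)+\bar\lambda/\rho\|_2^2+\|(g(x)+\bar\mu/\rho)_+\|_2^2\Big] \tag{2}$$

on $\Omega$. Each point $x$ determines a multiplier estimate and a scale,

$$y(x)=\big(\bar\lambda+\rho h(x),\ (\bar\mu+\rho g(x))_+\big),\qquad s(x)=\max\{1,\|y(x)\|_\infty\}.$$

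Let $P$ be the projection onto $\Omega$. For $\alpha\in[0,1]$, we consider the stopping criterion

$$\big\|P\big(x-s(x)^{-\alpha}\nabla L_\rho(x)\big)-x\big\|_\infty\le\varepsilon . \tag{3}$$

The traditional criterion corresponds to $\alpha=0$. The scaled criterion, $\alpha=1$, was proposed for the subproblems in [5], after being used as the final test of the method in [3].

When the multiplier estimates are bounded, the two criteria are equivalent up to a constant. Boundedness was proved in [5] under the CPLD condition, and the weakest constraint qualification that guarantees it for the safeguarded method is identified in [2]. For unbounded estimates, the theory in [5] exhibits only a disadvantage of scaling, namely possible convergence to spurious points. Its experiments, on the other hand, favor the scaled version. We ask whether there is a provable advantage. More precisely, how does the number of evaluations needed to satisfy (3) depend on $\rho$?

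We prove that, for deterministic solvers, $\rho\ge1$, and $0<\varepsilon\le1/6$, the optimal worst-case number of evaluations of $(f,h,g)$ and its Jacobian is

$$\Theta\big(\rho^{\,2-2\alpha}\,\varepsilon^{-2}+\log\log(\rho+3)\big). \tag{4}$$

The constants depend on the number of constraints ($m\ge1$) and on a bound for the data, but not on $n$. No constraint qualification or feasibility assumption is made. Thus, the scaling of [5] is exactly the one at which the polynomial dependence on $\rho$ disappears. For $\alpha=1$ and fixed $\varepsilon$, the optimal number is $\log_2\log_2\rho+O(1)$. Asymptotically, squaring the penalty parameter costs one evaluation.

The previous bounds that we know for such subproblems grow as a power of $\rho$. This is the case in the complexity analysis of Algencan [6] and in its recent extension [4]. For the quadratic penalty method, Goyens and Grapiglia [13] relax the subproblem tolerance in proportion to the infeasibility. From a nearly feasible point, they reach unscaled KKT points in $O(\varepsilon_{\rm feas}^{-2}\varepsilon^{-2})$ evaluations, or $O(\varepsilon_{\rm feas}^{-1}\varepsilon^{-2})$ under a Polyak–Łojasiewicz condition, up to logarithms. Linearized augmented Lagrangian methods need $O(\sqrt\rho\,\varepsilon^{-2})$ evaluations [12], or $O(\varepsilon^{-2})$ with a suitable fixed $\rho$ [15], under uniform linear independence of the constraint gradients.

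Scaled criteria are known to help in other methods. Cartis, Gould, and Toint [10] reach scaled KKT points in $O(\varepsilon^{-2})$ evaluations with a two-phase algorithm, and Hinder and Ye [14] use scaled tests for the logarithmic barrier. These results do not produce a point that satisfies (3), because in (3) the multipliers cannot be chosen. They must equal $y(x)$, which amplifies every error in the constraints by the factor $\rho$. Under a regularity condition, Newton-type steps would correct these errors at a quadratic rate [7]. Our main task is to obtain that rate without any regularity.

Section 2 proves the upper bound in (4), and Section 3 the lower bound. Section 4 compares the complete scaled and traditional methods. Section 5 discusses the scope of the results, and Section 6 concludes.

**Notation.** We write $F=(f,h,g)$ and $q=1+m+p$, and denote by $F'(x)\in\mathbb R^{q\times n}$ the Jacobian of $F$. An *evaluation* returns $F(x)$ and $F'(x)$ at one point $x\in\Omega$. For matrices, $\|\cdot\|_1$ is the norm induced by the vector norm $\|\cdot\|_1$, so that $\|A^Tv\|_\infty\le\|A\|_1\|v\|_\infty$. The normal cone to $\Omega$ at $x$ is $N(x)$. The projection $P$ is non-expansive in $\|\cdot\|_\infty$. We also use the elementary inequalities

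$$\|P(x-tv)-x\|_\infty\le t\,\|P(x-v)-x\|_\infty\qquad(x\in\Omega,\ t\ge1), \tag{5}$$

$$\Big\|\frac a{\|a\|_\infty}-\frac b{\|b\|_\infty}\Big\|_\infty\le\frac{2\|a-b\|_\infty}{\|a\|_\infty}\qquad(a,b\ne0). \tag{6}$$

## 2 Solving the subproblems with scaled stopping criterion

We collect the bounds on the data in one constant.

**Assumption A1.** *We have $\rho\ge1$, and $M\ge1$ is such that $\|(\bar\lambda,\bar\mu)\|_1\le M$ and, for all $x,x'\in\Omega$,*

$$\|F(x)\|_1\le M,\qquad\|F'(x)\|_1\le M,\qquad\|F'(x)-F'(x')\|_1\le M\|x-x'\|_1 .$$

Assumption A1 is in force throughout this section. It implies that

$$\|F(x+d)-F(x)-F'(x)d\|_1\le\tfrac M2\|d\|_1^2\qquad(x,\ x+d\in\Omega). \tag{7}$$

For $z=(z_f,z_h,z_g)\in\mathbb R^q$, define

$$\pi(z)=\big(z_h+\bar\lambda/\rho,\ (z_g+\bar\mu/\rho)_+\big),\qquad\omega(z)=z_f+\frac\rho2\|\pi(z)\|_2^2 .$$

The function $\omega$ is convex, $\nabla\omega(z)=(1,\rho\pi(z))$, and $L_\rho=\omega\circ F$. Let $\nu(z)=\nabla\omega(z)/\|\nabla\omega(z)\|_\infty$. Since $\|\nabla\omega(F(x))\|_\infty=s(x)$, we have

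$$s(x)^{-1}\nabla L_\rho(x)=F'(x)^T\nu(F(x)).$$

So the scaled criterion involves $\omega$ only through the unit normals to its level sets. By (6),

$$\|\nu(z)-\nu(z')\|_\infty\le2\rho\|z-z'\|_1 . \tag{8}$$

For $x\in\Omega$ and $z\in\mathbb R^q$, define

$$\chi(x,z)=\min_{w\in N(x)}\|F'(x)^T\nu(z)+w\|_\infty .$$

Since $P(x+w)=x$ for $w\in N(x)$, criterion (3) with $\alpha=1$ holds whenever $\chi(x,F(x))\le\varepsilon$.

Given $x\in\Omega$, $\eta>0$, and $r\ge0$, we denote by $Q(x,\eta,r)$ the problem

$$\underset{d\in\mathbb R^n,\ e\in\mathbb R^q}{\text{Minimize}}\ \omega\big(F(x)+F'(x)d+e\big)\ \text{ subject to }\ x+d\in\Omega,\quad\eta\|d\|_1+\|e\|_1\le r .$$

It has a nonempty compact feasible set and can be written as a convex quadratic program. Linearizing $F$ inside a convex function is the classical Gauss–Newton device [7, 9], and the term $\eta\|d\|_1$ comes from Ekeland's principle [11]. Here the step $d$ shares a budget $r$ with an artificial displacement $e$ of the function values. If the model spends part of the budget on $e$, then moving $x$ further is not worth its price $\eta$. We will show that this situation can be maintained while the budget decreases almost quadratically.

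**Algorithm 2.1:** Let $x\in\Omega$, $\varepsilon\in(0,1]$, and $M$ be given. Define $\eta=\varepsilon/4$, $J=\lceil\log_2\log_2(\rho+3)\rceil$, and, for $j\ge0$,

$$\eta_j=(2-2^{-j})\,\eta,\qquad r_j=2^{-6-j-2^j}\,\eta^2/M .$$

**Step 1.** Compute a solution $(d,e)$ of $Q(x,\eta_0,r_0)$. If $\|e\|_1<r_0/2$, set $x\leftarrow x+d$ and repeat Step 1. Otherwise, set $x^0=x$.

**Step 2.** For $j=0,\dots,J-1$, find $r\in(0,r_j]$ and a solution $(d,e)$ of $Q(x^j,\eta_j,r)$ such that $\|e\|_1=r_{j+1}/2$, and set $x^{j+1}=x^j+d$.

**Step 3.** Return $x^J$.

The search for $r$ at Step 2 is a one-parameter search on the model and uses no evaluations. The next three lemmas will show that it always succeeds.

**Lemma 2.1** *Let $\theta>0$ and $r>0$, let $(d,e)$ solve $Q(x,\theta,r)$, and set $x^+=x+d$ and $z=F(x)+F'(x)d+e$. Then $\theta\|d\|_1+\|e\|_1=r$. If $e\neq0$ and $\xi\ge\frac M2\|d\|_1^2$, then*

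$$\chi(x^+,z)\le\theta+M\|d\|_1,\qquad\|F(x^+)-z\|_1\le\|e\|_1+\xi,\qquad\nu(z)^T(F(x^+)-z)\ge\|e\|_1-\xi .$$

*Proof:* The point $(0,0)$ satisfies the budget constraint strictly. Therefore this constraint has a multiplier $\sigma\ge0$, and there are a subgradient $a$ of $\|\cdot\|_1$ at $e$, a subgradient $b$ of $\|\cdot\|_1$ at $d$, and $w\in N(x^+)$ such that

$$\nabla\omega(z)+\sigma a=0,\qquad F'(x)^T\nabla\omega(z)+\sigma\theta b+w=0 .$$

Since $\nabla\omega(z)\ne0$, we have $\sigma>0$, and the budget constraint is active.

If $e\ne0$, then $\|a\|_\infty=1$ and $a^Te=\|e\|_1$. Hence $\sigma=\|\nabla\omega(z)\|_\infty$ and $\nu(z)=-a$. Dividing the second equation by $\sigma$ gives $\|F'(x)^T\nu(z)+w/\sigma\|_\infty\le\theta$. Replacing $F'(x)$ with $F'(x^+)$ adds at most $M\|d\|_1$, which proves the first inequality. The other two follow from (7), because $F(x^+)-z=E-e$ with $\|E\|_1\le\xi$. □

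The second lemma is a converse. It says that the three inequalities force the next model to spend part of its budget on $e$, provided that the price of the step is raised slightly.

**Lemma 2.2** *Let $x\in\Omega$, $z\in\mathbb R^q$, $\beta>0$, $\xi\ge0$, and $0\le\theta<\theta'$ satisfy*

$$\chi(x,z)\le\theta,\qquad\|F(x)-z\|_1\le\beta+\xi,\qquad\nu(z)^T(F(x)-z)\ge\beta-\xi .$$

*Then every solution $(d,e)$ of $Q(x,\theta',\beta+\xi)$ satisfies*

$$\|e\|_1\ge\beta-\xi\,\frac{\theta'+\theta}{\theta'-\theta}.$$

*Proof:* Let $z'=F(x)+F'(x)d+e$. The pair $(0,z-F(x))$ is feasible, so $\omega(z')\le\omega(z)$. By convexity, $\nu(z)^T(z'-z)\le0$.

Let $w\in N(x)$ attain the minimum that defines $\chi(x,z)$. Since $w^Td\le0$, we have $\nu(z)^TF'(x)d\ge-\theta\|d\|_1$. Using also $\theta'\|d\|_1\le\beta+\xi-\|e\|_1$, we obtain

$$0\ge\nu(z)^T(z'-z)\ge\beta-\xi-\frac\theta{\theta'}\big(\beta+\xi-\|e\|_1\big)-\|e\|_1 .$$

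Solving for $\|e\|_1$ gives the result. □

**Lemma 2.3** *If $Q(x,\theta,\bar r)$ has a solution with $\|e\|_1\ge\beta>0$, then, for some $r\in(0,\bar r]$, $Q(x,\theta,r)$ has a solution with $\|e\|_1=\beta$.*

*Proof:* If $r^{(i)}\to r$, every limit point of solutions of the problems $Q(x,\theta,r^{(i)})$ solves $Q(x,\theta,r)$. This is clear for $r=0$. For $r>0$, it holds because a feasible pair for $r$, multiplied by $\min\{1,r^{(i)}/r\}$, is feasible for $r^{(i)}$.

Consider the set of $r\in[0,\bar r]$ for which some solution has $\|e\|_1\le\beta$, and the set for which some solution has $\|e\|_1\ge\beta$. Both are closed, they cover $[0,\bar r]$, and they contain $0$ and $\bar r$, respectively. So they have a common point $r$. The solution set of $Q(x,\theta,r)$ is convex, and hence contains a pair with $\|e\|_1=\beta$. Clearly $r\ge\beta>0$. □

**Theorem 2.1** *Under Assumption A1, Algorithm 2.1 is well defined and returns a point that satisfies (3) with $\alpha=1$. The number of evaluations, including one at the returned point, is at most*

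$$2^{16}\sqrt q\,M^2\varepsilon^{-2}+\lceil\log_2\log_2(\rho+3)\rceil .$$

*Proof:* We first bound the number of moves made at Step 1. Define

$$T(x)=\min\{\omega(F(x)+e)\mid\|e\|_1\le r_0\}.$$

Consider a move from $x$ to $x^+=x+d$, and let $z=F(x)+F'(x)d+e$. The pairs with $d=0$ and $\|e\|_1\le r_0$ are feasible, so $\omega(z)\le T(x)$. By Lemma 2.1, $\eta\|d\|_1=r_0-\|e\|_1>r_0/2$. Moreover, $M\|d\|_1\le Mr_0/\eta\le\eta$. Thus, by (7),

$$\|z-F(x^+)\|_1\le r_0-\eta\|d\|_1+\tfrac M2\|d\|_1^2\le r_0-\tfrac\eta2\|d\|_1\le\tfrac34r_0 .$$

Consequently,

$$T(x^+)\le\omega(z')\quad\text{whenever}\quad\|z'-z\|_1\le r_0/4 . \tag{9}$$

Decreasing the component $z_f$ in (9), we get

$$T(x^+)\le T(x)-r_0/4 . \tag{10}$$

The initial value of $T$ may be of order $\rho$, so we need a second estimate. Define

$$\psi(t)=\sqrt{2(t-2M)_+/\rho},\qquad\sigma=\frac{r_0}{4\sqrt q}.$$

The number $\|\pi(z)\|_2$ is the Euclidean distance from $(z_h,z_g)$ to a closed convex set. Hence there is $z'$ with $z'_f=z_f$, $\|z'-z\|_2\le\sigma$, and $\|\pi(z')\|_2=(\|\pi(z)\|_2-\sigma)_+$. This point is admissible in (9).

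Since $z_f\le M+r_0\le2M$, the number $b=2(2M-z_f)/\rho$ is non-negative. Write $\bar\psi=\psi(T(x))$. From $\omega(z)\le T(x)$, and because $t\mapsto\sqrt{t^2+b}$ is 1-Lipschitz, we obtain

$$\|\pi(z)\|_2\le\sqrt{\bar\psi^2+b}\le\sigma+\sqrt{(\bar\psi-\sigma)_+^2+b}.$$

Therefore $\|\pi(z')\|_2^2-b\le(\bar\psi-\sigma)_+^2$, which means that $\psi(\omega(z'))\le(\bar\psi-\sigma)_+$. By (9),

$$\psi(T(x^+))\le\big(\psi(T(x))-\sigma\big)_+ . \tag{11}$$

At the initial point, $\|\pi(F(x))\|_2\le2M$, so $\psi(T(x))\le2M$. By (11), $T\le2M$ after $\lceil2M/\sigma\rceil$ moves. Since $T\ge-2M$ on $\Omega$, (10) allows at most $16M/r_0$ further moves. As $r_0=2^{-11}\varepsilon^2/M$, Step 1 makes at most

$$1+24\cdot2^{11}\sqrt q\,M^2\varepsilon^{-2}$$

moves. Adding the initial evaluation and the $J$ evaluations of Step 2 gives the stated bound.

We now show by induction that Step 2 is well defined. For $j=0$, this follows from Lemma 2.3, because Step 1 ends with $\|e\|_1\ge r_0/2\ge r_1/2$.

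Suppose that iteration $j$ has produced $(d,e)$, and let $z=F(x^j)+F'(x^j)d+e$. Since $\|d\|_1\le r_j/\eta$, the definition of $r_j$ gives

$$M\|d\|_1\le2^{-j-2}\eta,\qquad\tfrac M2\|d\|_1^2\le\frac{Mr_j^2}{2\eta^2}=2^{-6-j}r_{j+1}.$$

By Lemma 2.1, the hypotheses of Lemma 2.2 hold at $(x^{j+1},z)$ with

$$\theta=\eta_j+2^{-j-2}\eta,\qquad\theta'=\eta_{j+1},\qquad\beta=r_{j+1}/2,\qquad\xi=2^{-6-j}r_{j+1}.$$

Here $\theta'-\theta=2^{-j-2}\eta$, $\theta'+\theta\le4\eta$, and $\beta+\xi\le r_{j+1}$. So every solution $(d',e')$ of $Q(x^{j+1},\eta_{j+1},\beta+\xi)$ satisfies

$$\|e'\|_1\ge\frac{r_{j+1}}2-2^{-6-j}r_{j+1}\cdot2^{j+4}=\frac{r_{j+1}}4\ge\frac{r_{j+2}}2 .$$

By Lemma 2.3, iteration $j+1$ is well defined.

Finally, for $j=J-1$, the same estimates give $\chi(x^J,z)\le2\eta$ and $\|F(x^J)-z\|_1\le r_J$. Since $2^{2^J}\ge\rho$, we have $M\rho r_J\le\eta$. By (8),

$$\chi(x^J,F(x^J))\le2\eta+2M\rho\,r_J\le4\eta=\varepsilon .$$

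This completes the proof. □

**Corollary 2.1** *Under Assumption A1, for $\alpha\in[0,1]$ and $\varepsilon\in(0,1]$, a point that satisfies (3) can be found with at most*

$$2^{16}\sqrt q\,M^2(2M\rho)^{2-2\alpha}\varepsilon^{-2}+\lceil\log_2\log_2(\rho+3)\rceil$$

*evaluations.*

*Proof:* Run Algorithm 2.1 with tolerance $(2M\rho)^{\alpha-1}\varepsilon$. Then use $s(x)\le2M\rho$ and (5) with $t=s(x)^{1-\alpha}$. □

## 3 Lower bounds for the subproblems

A *deterministic solver* knows $\Omega$ and all the parameters. It chooses each evaluation point as a function of the previous answers, and returns one of the evaluated points. Its other computations are free.

We use resisting oracles [16], which build the problem while the solver runs. The function in the next lemma adapts the chain construction of Carmon, Duchi, Hinder, and Sidford [8]. Their rotations are replaced with differences of coordinates, so that the argument works on a box and in the infinity norm.

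Fix an odd, nondecreasing $C^\infty$ function $\phi$ such that $\phi=0$ on $[-\frac12,\frac12]$ and $\phi=1$ on $[1,\infty)$.

**Lemma 3.1** *There is an absolute constant $M_0\ge2$ with the following property. Given $\delta\in(0,\frac12]$ and $N=\lfloor\delta^{-2}\rfloor$, there is a dimension $n$ such that, for every deterministic procedure that evaluates a function and its gradient at points $x^1,\dots,x^N\in[0,1]^n$, there is a $C^\infty$ function $H$ for which:*

(i) *$H$ and its first and second partial derivatives are bounded in absolute value by $M_0$;*

(ii) *$H$ has a zero in $[0,1]^n$;*

(iii) *when the procedure is applied to $H$, we have $1\le H(x^k)\le7$ and*

$$\|P(x^k-t\nabla H(x^k))-x^k\|_\infty\ge\min\{2t\delta/5,\ 1/4\}\qquad(t>0,\ k=1,\dots,N),$$

*where $P$ is the projection onto $[0,1]^n$.*

*Proof:* Given disjoint pairs of indices $(i_j,i'_j)$, $j=1,\dots,N+1$, define $\zeta_0=1$, $\zeta_j=(x_{i_j}-x_{i'_j})/\delta$, and

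$$H(x)=4-\delta^2\sum_{j=1}^N\Big[\phi(\zeta_{j-1})^2\tanh\zeta_j+2\phi(\zeta_{j-1})\Big]-8\phi(\delta\zeta_{N+1}). \tag{12}$$

The sum multiplied by $\delta^2$ lies in $[-3,3]$, and each coordinate appears in at most two of its terms. This gives (i). Moreover, $H\ge1$ where $\zeta_{N+1}=0$, and $H\le-1$ where $\delta\zeta_{N+1}=1$. This gives (ii).

We choose the pairs adaptively. Let $R=\lceil3/\delta\rceil$, $n=4(2R)^N$, and $S_0=\{1,\dots,n\}$. When $x^k$ is presented, select a subset of $S_{k-1}$, with at least $|S_{k-1}|/R$ elements, on which the coordinates of $x^k$ differ by at most $\delta/3$. Take $i_k$ and $i'_k$ in this subset, and let $S_k$ consist of its other elements. By induction, $|S_k|\ge4(2R)^{N-k}$. At the end, take the last pair in $S_N$.

By construction, $|\zeta_j(x^k)|\le1/3$ for all $j\ge k$. Therefore, near $x^k$, the terms of the sum with $j>k$ and the last term of (12) vanish. So the answer at $x^k$ depends only on the pairs already chosen, and $1\le H(x^k)\le7$.

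Let $j\le k$ be the first index such that $|\zeta_j(x^k)|<1$. Then $\phi(\zeta_{j-1})^2=1$. The derivative of the sum in (12) with respect to $\zeta_j$ is

$$\operatorname{sech}^2\zeta_j+2\phi'(\zeta_j)\big(1+\phi(\zeta_j)\tanh\zeta_{j+1}\big)\ge\operatorname{sech}^21>2/5,$$

where the second term is absent if $j=N$. Hence $\partial H/\partial x_{i_j}\le-2\delta/5$ and $\partial H/\partial x_{i'_j}\ge2\delta/5$ at $x^k$. Since $|x^k_{i_j}-x^k_{i'_j}|<1/2$, either $x^k_{i_j}\le3/4$ or $x^k_{i'_j}\ge1/4$. In both cases, one coordinate of the projected step has absolute value at least $\min\{2t\delta/5,1/4\}$. □

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $M\ge M_0$, $\rho\ge1$, $0<\varepsilon\le1/6$, and $\alpha\in[0,1]$. For every deterministic solver, there are two feasible problems, with $f=0$, $m=1$, $p=0$, and $\bar\lambda=0$, that satisfy Assumption A1 and such that:*

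(a) *on the first, the solver needs at least $\rho^{2-2\alpha}/(9\varepsilon^2)$ evaluations to satisfy (3);*

(b) *on the second, which has $n=1$ and $\frac12\le h'\le\frac32$, it needs at least $\log_2\log_2(\rho+3)-C$ evaluations to satisfy (3).*

*Proof:* (a) Take $h=H$ from Lemma 3.1, with $\delta=3\varepsilon\rho^{\alpha-1}$. At the first $N$ evaluated points, $s=\rho H$ and $s^{-\alpha}\nabla L_\rho=t\nabla H$, where $t=(\rho H)^{1-\alpha}\ge\rho^{1-\alpha}$. So the left-hand side of (3) is at least $\min\{6\varepsilon/5,1/4\}>\varepsilon$. Hence at least $N+1>\delta^{-2}$ evaluations are needed.

(b) Let $B=1-\phi^2$. This function equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Fix $\kappa\in(0,\frac14]$ such that $\kappa|B'|\le\frac12$ and $\kappa|B''|\le1$.

Take $\Omega=[-1,1]$. We construct functions $h_k$ and intervals $I_k=[c_k-\delta_k,c_k+\delta_k]$ such that $h_k(x)=x-c_k$ on $I_k$. Start with $h_0(x)=x$, $c_0=0$, and $\delta_0=\frac12$. When $x^k$ is presented, define

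$$h_k(x)=h_{k-1}(x)\mp\kappa\delta_{k-1}^2B\Big(\frac{x-c_{k-1}}{\delta_{k-1}}\Big),\qquad c_k=c_{k-1}\pm\kappa\delta_{k-1}^2,\qquad\delta_k=\frac\kappa2\delta_{k-1}^2 .$$

The two possible intervals $I_k$ are disjoint and lie in the middle half of $I_{k-1}$. Choose the sign so that $x^k\notin I_k$, and answer with $h_k$. Later modifications are supported in $I_k$, so they do not change the answers already given. Each modification is made where the previous function is affine with slope 1. Thus $\frac12\le h_k'\le\frac32$, $|h_k''|\le1$, and $|h_k|\le1$ on $\Omega$ for all $k$.

After $N$ evaluations, take $h=h_N$. All evaluated points lie outside $I_N$. Since $h$ is increasing and $\kappa\delta_k/2=(\kappa\delta_{k-1}/2)^2$, they satisfy

$$|h(x^k)|\ge\delta_N\ge(\kappa/4)^{2^N}.$$

Suppose that $2^N\log_2(4/\kappa)\le\log_2\rho$. Then $s(x^k)=\rho|h(x^k)|\ge1$. The step $-s^{-\alpha}\nabla L_\rho$ at $x^k$ has length at least $\frac12$ and points towards $c_N\in[-\frac12,\frac12]$. So the left-hand side of (3) is at least $\frac12$, and more than $N$ evaluations are needed. This proves (b) for a suitable absolute constant $C$. □

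Corollary 2.1 and Theorem 3.1 prove (4) for all $M\ge M_0$. Other values of $m\ge1$ and $p$ are covered by appending identically null constraints with null multipliers. For $\alpha=1$, the coefficient of $\log_2\log_2(\rho+3)$ is 1 in both the upper and the lower bound.

## 4 Algencan versus scaled Algencan

A difference between subproblems does not by itself imply a difference between methods, since a method might stop before it meets a hard subproblem. We therefore compare the two complete methods, with the same final tests.

Let $v(x)=(h(x),g(x)_+)$ and $\Phi(x)=\frac12\|v(x)\|_2^2$. The first test is the scaled approximate KKT condition of [3, 5]. The second detects infeasible stationary points. At an iterate $x$, with $y(x)=(\lambda,\mu)$, they are:

**(S1)** Criterion (3) holds with $\alpha=1$ and tolerance $\varepsilon$, $\|v(x)\|_\infty\le\varepsilon_{\rm feas}$, and $\min\{-g_j(x),\mu_j\}\le\varepsilon_{\rm feas}$ for all $j$.

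**(S2)** $\|v(x)\|_\infty>\varepsilon_{\rm feas}$ and $\big\|P\big(x-\nabla\Phi(x)/\|v(x)\|_\infty\big)-x\big\|_\infty\le2\varepsilon$.

Because of the division by $\|v(x)\|_\infty$, small infeasibility alone does not trigger (S2). The algorithm below is the one in [5, 6], with the default subproblem tolerances reported in [5]. The choice $\alpha=0$ gives Algencan, and $\alpha=1$ gives scaled Algencan.

**Algorithm 4.1:** Let $\alpha\in\{0,1\}$, $\varepsilon,\varepsilon_{\rm feas}\in(0,\frac12]$, $\rho_1\ge1$, $\gamma>1$, $\tau\in(0,1)$, and $(\bar\lambda^1,\bar\mu^1)$ in a safeguarding box contained in $\mathbb R^m\times\mathbb R^p_+$ be given. Define $\varepsilon_k=\max\{\varepsilon,10^{1-k}\sqrt\varepsilon\}$ and set $k\leftarrow1$.

**Step 1.** Find $x^k\in\Omega$ that satisfies (3) with $\rho_k$, $\bar\lambda^k$, $\bar\mu^k$, and tolerance $\varepsilon_k$. If (S1) or (S2) holds at $x^k$, stop.

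**Step 2.** Define
$$W_k=\max\big\{\|h(x^k)\|_\infty,\ \|\min\{-g(x^k),\bar\mu^k/\rho_k\}\|_\infty\big\}.$$
If $k=1$ or $W_k\le\tau W_{k-1}$, set $\rho_{k+1}=\rho_k$. Otherwise, set $\rho_{k+1}=\gamma\rho_k$.

**Step 3.** Choose $(\bar\lambda^{k+1},\bar\mu^{k+1})$ in the safeguarding box by a deterministic rule. Set $k\leftarrow k+1$ and go to Step 1.

In this section, Assumption A1 is understood to hold for all multipliers in the safeguarding box.

**Theorem 4.1** *Under Assumption A1, Algorithm 4.1 with $\alpha=1$, using Algorithm 2.1 at Step 1, stops after at most*

$$K=O\Big(\log\frac1{\varepsilon_{\rm feas}}\,\log\frac1{\varepsilon\,\varepsilon_{\rm feas}}\Big)$$

*iterations and $O\big(K(\varepsilon^{-2}+\log K)\big)$ evaluations. The constants depend only on $M$, $q$, $\rho_1$, $\gamma$, and $\tau$. In particular, for $\varepsilon_{\rm feas}=\varepsilon$, the number of evaluations is $O(\varepsilon^{-2}\log^2\varepsilon^{-1})$.*

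*Proof:* The count of outer iterations follows the pattern of [6]. Let

$$k_0=1+\lceil\tfrac12\log_{10}\varepsilon^{-1}\rceil,\qquad\bar\rho=\frac{3M^2}{\varepsilon\,\varepsilon_{\rm feas}}.$$

Consider an iteration $k\ge k_0$ at which the algorithm does not stop. Then $\varepsilon_k=\varepsilon$. Write $y=(\lambda,\mu)$, $s$, and $v$ for the values at $x^k$. From the definitions,

$$W_k=\frac{\|y-(\bar\lambda^k,\bar\mu^k)\|_\infty}{\rho_k},\qquad\|v\|_\infty\le W_k\le\max\Big\{\|v\|_\infty,\frac M{\rho_k}\Big\}\le M . \tag{13}$$

If $\mu_j>0$, then $-g_j(x^k)<\bar\mu^k_j/\rho_k$, and so $-g_j(x^k)\le W_k$. Thus $W_k\le\varepsilon_{\rm feas}$ would imply (S1). It follows that $W_k>\varepsilon_{\rm feas}$.

Suppose that $\rho_k\ge\bar\rho$. Then (13) gives $\|v\|_\infty>\varepsilon_{\rm feas}$ and $s=\|y\|_\infty\ge2M^2/\varepsilon$. Since $\|y-\rho_kv\|_\infty\le M$, inequality (6) gives

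$$\Big\|\nu(F(x^k))-\Big(0,\frac v{\|v\|_\infty}\Big)\Big\|_\infty\le\frac{2M}s\le\frac\varepsilon M .$$

Multiplying by $F'(x^k)^T$, we see that $s^{-1}\nabla L_{\rho_k}(x^k)$ and $\nabla\Phi(x^k)/\|v\|_\infty$ differ by at most $\varepsilon$ in the infinity norm. By (3) and non-expansiveness, (S2) holds, which is a contradiction. Hence $\rho_k<\bar\rho$.

So the iterations under consideration use at most $1+\log_\gamma\bar\rho$ different penalty parameters. Since $\varepsilon_{\rm feas}<W_k\le M$, Step 2 allows at most $2+\log_{1/\tau}(M/\varepsilon_{\rm feas})$ of them with the same parameter. The total number of iterations is therefore at most

$$K=k_0+(1+\log_\gamma\bar\rho)\big(2+\log_{1/\tau}(M/\varepsilon_{\rm feas})\big).$$

As $\rho_k\le\rho_1\gamma^K$ and $\varepsilon_k\ge\varepsilon$, Theorem 2.1 bounds the cost of each iteration by $O(\varepsilon^{-2}+\log K)$. □

This bound is optimal up to logarithms. Indeed, take $f=H$, $\delta=3\varepsilon\le\frac12$, and $m=p=0$ in Lemma 3.1. Then no deterministic method reaches (S1) or (S2) in fewer than $1/(9\varepsilon^2)$ evaluations. The next result shows that the traditional criterion at least squares this cost.

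**Theorem 4.2** *Suppose that $M\ge M_0+2$ bounds the 1-norm on the safeguarding box, $1<\gamma\le10$, and $\varepsilon\le\min\{(20M)^{-1},(40\rho_1)^{-2}\}$. For every deterministic subproblem solver, there is a feasible problem with $m=1$ and $p=0$, satisfying Assumption A1, on which Algorithm 4.1 with $\alpha=0$ does not stop in fewer than $\varepsilon^{-4}/121$ evaluations.*

*Proof:* Let $\delta=11\varepsilon^2$, and consider the problem

$$\text{Minimize }x_{n+1}\ \text{ subject to }\ H(x_1,\dots,x_n)+\tfrac12x_{n+1}^2=0,\quad x\in[0,1]^n\times[-1,1].$$

Each evaluation of this problem requires one evaluation of $H$ and its gradient. So the whole run of Algorithm 4.1 is a procedure to which Lemma 3.1 applies, and we take $n$ and $H$ from that lemma. The problem is feasible and satisfies Assumption A1.

Suppose that the algorithm stops at an iterate $x^k$ that is among the first $N=\lfloor\delta^{-2}\rfloor$ evaluated points. Then $1\le h(x^k)\le8$. So (S1) fails and (S2) must hold. The last coordinate of (S2) gives $|x^k_{n+1}|\le2\varepsilon$.

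Let $\lambda=\bar\lambda^k+\rho_kh(x^k)$. Since $x^k_{n+1}$ is at distance greater than $\frac12$ from its bounds and $\varepsilon_k\le\frac12$, the last coordinate of (3) gives $|1+\lambda x^k_{n+1}|\le\frac12$. Hence $|\lambda|\ge1/(4\varepsilon)$. As $-M\le\lambda\le M+8\rho_k$ and $M\le1/(20\varepsilon)$, we obtain

$$\lambda\ge\frac1{4\varepsilon},\qquad\rho_k\ge\frac1{40\varepsilon}.$$

Therefore $10^{k-1}\ge\rho_k/\rho_1\ge\varepsilon^{-1/2}$, and so $\varepsilon_k=\varepsilon$.

The first $n$ components of $\nabla L_{\rho_k}(x^k)$ are $\lambda\nabla H$. By Lemma 3.1(iii), the left-hand side of (3) is at least

$$\min\{2\lambda\delta/5,\ 1/4\}\ge\min\{11\varepsilon/10,\ 1/4\}>\varepsilon_k .$$

This contradicts Step 1. Thus at least $N+1>\varepsilon^{-4}/121$ evaluations are needed. □

The proof applies without change if (S1) is replaced with the unscaled approximate KKT condition.

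## 5 Discussion

### 5.1 What is being counted

The bounds count evaluations and ignore arithmetic. Algorithm 2.1 needs the objective function, the constraints, and their first derivatives separately. It uses $M$, assumes exact solutions of its quadratic programs, and does not enforce a decrease of $L_\rho$. Theorem 2.1 therefore does not describe the subproblem solver implemented in Algencan, and we report no numerical experiments.

The lower bounds are for deterministic solvers. Those in Theorems 3.1(a) and 4.2 use a number of variables that grows rapidly as $\delta$ decreases, so they do not settle the case of fixed dimension.

### 5.2 Where the gain comes from

The hard problems in Theorems 3.1(a) and 4.2 are feasible, but the solver sees only infeasible points with large multiplier estimates. At such points, the traditional criterion requires minimizing the infeasibility far more accurately than any final test demands. In Theorem 4.2, the required accuracy is of order $\varepsilon^2$ instead of $\varepsilon$.

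This agrees with the observation in [5] that the two versions can differ substantially only when the estimates are unbounded. Our results leave the warnings of [5] intact, since (S1) with large multipliers is weaker than the unscaled KKT condition.

### 5.3 The choice of the scale

By (4), every exponent $\alpha<1$ leaves a polynomial dependence on $\rho$. An exponent $\alpha>1$ is too permissive. The left-hand side of (3) is at most $Ms(x)^{1-\alpha}$, so any fixed infeasible point would be accepted for $\rho$ large enough. Among the powers of $s(x)$, the one proposed in [5] is the only one that avoids both defects.

## 6 Conclusions

For problems with Lipschitz continuous derivatives on a box, scaling the subproblem criterion reduces the optimal deterministic evaluation complexity of a subproblem from $\Theta(\rho^2\varepsilon^{-2})$ to $\Theta(\varepsilon^{-2}+\log\log\rho)$. No constraint qualification is needed for this reduction. For the complete method, with the parameters and final tests of Section 4, the scaled version can be made optimal up to logarithms. The traditional version needs $\Omega(\varepsilon^{-4})$ evaluations in the worst case with any deterministic subproblem solver.

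Two questions remain open. The first is whether the logarithmic factors in Theorem 4.1 can be removed. The second is whether derivatives of order $j\ge2$ allow the scaled subproblem to be solved in $O(\varepsilon^{-(j+1)/j}+\log\log\rho)$ evaluations.
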